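# The Complexity of Low-Rank Concave Minimization under Network Constraints and Separable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether network constraints and separable costs reduce the complexity of low-rank concave minimization. We prove that the minimum cost flow problem with many sources is NP-hard even if only one arc has a nonlinear cost, say $\sqrt{x}$. We then consider the uncapacitated production-transportation problem with $r$ factories, $n$ warehouses and separable concave costs. It is W[1]-hard in $r$ even if every factory has the cost $\sqrt{x}$. For fixed $r$, arbitrary demands and costs given by oracles, it requires $\Theta(n^{r-1})$ evaluations, the same order as without separability. For costs with $q$ explicit linear pieces, the exponent of the $q^r$ enumeration cannot be reduced by a constant factor unless the strong exponential time hypothesis fails. Separability does help for unit demands and polynomially bounded integer data, where we give an algorithm whose exponent in $n$ is $12r/13+O(1)$.

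**Key words:** Global optimization, concave minimization, low-rank nonconvexity, production-transportation problem, computational complexity.

## 1 Introduction

In this paper, we study concave minimization problems which have few nonlinear variables and whose constraints describe a network. The standard example is the production-transportation problem, in which $r$ factories with concave production cost serve $n$ warehouses at linear transportation cost. Kuno and Nagai [13] use it to motivate their simplicial branch-and-bound algorithm, and point to two structures as sources of efficiency. One is the network, which their relaxation keeps intact in every linear program solved. The other is separability of the cost, under which rectangular algorithms [9, 14] do well in practice. Our question is whether these structures lower the complexity of the problem, or only the cost of an iteration.

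Over general polyhedra, low rank does not prevent NP-hardness. Pardalos and Vavasis [18] showed this for quadratic programs with one negative eigenvalue, and Matsui [15] for the linear multiplicative program

$$\left|\begin{array}{ll}\text{minimize} & (\mathbf a_1^{\mathsf T}\mathbf y+a_{10})(\mathbf a_2^{\mathsf T}\mathbf y+a_{20})\\ \text{subject to} & \mathbf B\mathbf y=\mathbf b,\quad \mathbf y\ge\mathbf 0,\end{array}\right. \tag{1.1}$$

where both factors are positive on the feasible set. Neither construction has network constraints.

On networks there is a series of positive results. The uncapacitated problem with one source and one concave arc is polynomially solvable [10, 12]. Tuy, Ghannadan, Migdalas and Värbrand [20, 21] extended this to any fixed numbers of sources and nonlinear arcs, with a polynomial whose degree grows with both numbers. Zadeh's networks [23] make parametric methods exponential when there are many sources, but do not exclude other methods for an explicit cost such as $\sqrt x$. To our knowledge, two questions have remained undecided. Must the number of sources be restricted at all? Does separability remove $r$ from the exponent, as it does for fixed charges?

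We prove the following, where $\varphi$ is any fixed, efficiently computable concave function that is smooth with $\varphi''<0$ on some interval.

(a) With a single nonlinear arc, of cost $\varphi$, the problem is NP-hard, and W[1]-hard in the number of sources (Theorem 3.2). Problem (1.1) is also NP-hard under network constraints (Corollary 3.3).

(b) The uncapacitated production-transportation problem is W[1]-hard in $r$, even if every factory has cost $\varphi$ and all demands are equal (Theorem 4.1).

(c) The two enumeration algorithms for the latter problem have essentially optimal exponents for separable costs. With arbitrary demands and fixed $r$, the worst-case number of oracle calls is $\Theta(n^{r-1})$, unconditionally (Theorem 4.3). With $q$ explicit linear pieces, the factor $q^r$ cannot be replaced by $q^{(1-\epsilon)r}$ under the strong exponential time hypothesis (Theorem 4.6).

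(d) For unit demands and polynomially bounded integer data, separability lowers the exponent of $n$ to $12r/13+O(1)$ (Theorem 5.1).

In Section 2, we state the problem, recall the enumeration algorithms and prepare two transformations. Section 3 proves (a), and Section 4 proves (b) and (c). The algorithm of (d) is given in Section 5.

## 2 Problem settings and the enumeration algorithms

Let $M=\{1,\dots,r\}$ be a set of factories, $H$ a set of $h$ depots with fixed supplies $s_i$, and $N$ a set of $n$ warehouses with demands $b_j$. Our problem is

$$\left|\begin{array}{lll}\text{minimize} & z=\displaystyle\sum_{i\in M\cup H}\sum_{j\in N}a_{ij}y_{ij}+\sum_{i\in M}f_i(x_i) & \\ \text{subject to} & \sum_{j\in N}y_{ij}=x_i, & i\in M\\ & \sum_{j\in N}y_{ij}=s_i, & i\in H\\ & \sum_{i\in M\cup H}y_{ij}=b_j, & j\in N\\ & \mathbf y\ge\mathbf 0, & \end{array}\right. \tag{2.1}$$

where the data are rational and each $f_i$ is concave on the range of $x_i$. For $h=0$, this is the separable case of Example 3.1 in [13]. Feeding the factories from one extra node turns (2.1) into an uncapacitated flow problem with $h+1$ sources and at most $r$ nonlinear arcs.

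We allow negative costs, and write $a_{ij}=+\infty$ for a missing arc. Adding a constant to all costs of a warehouse removes the former. If the $f_i$ are finite on $[0,\infty)$, a large cost can replace the latter, because the minimum is attained at a vertex.

We call a concave function $\varphi$ *curved* if there is an open interval of positive numbers on which $\varphi$ is three times continuously differentiable, $\varphi''<0$, and $\varphi$ can be evaluated to $d$ digits in time polynomial in $d$ and the length of the argument. Examples are $\sqrt x$, $\log(1+x)$, $-x^2$ and $-1/x$. Hardness for such costs refers to computing the optimal value within a rational tolerance given in the input.

Throughout, $L$ is the input length and $\Gamma$ stands for an arbitrary computable function. The exponential time hypothesis (ETH) asserts that 3-SAT with $\nu$ variables needs time $2^{\Omega(\nu)}$. Its strong form (SETH) asserts that there is no $\epsilon>0$ such that $t$-SAT is solvable in time $O(2^{(1-\epsilon)\nu})$ for every $t$ [11].

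### 2.1 Two enumeration algorithms

Suppose $h=0$. Let $\tau(\mathbf x)$ be the least transportation cost for a production vector $\mathbf x$. The objective function attains its minimum at a vertex of the epigraph of $\tau$. Each vertex is the unique minimizer of $\tau(\mathbf x)+\mathbf p^{\mathsf T}\mathbf x$ for an open set of prices $\mathbf p$, and is obtained by assigning each warehouse $j$ to a factory minimizing $a_{ij}+p_i$.

We may put $p_r=0$. The assignment is then constant on each cell cut out of $\mathbb R^{r-1}$ by the hyperplanes $p_i-p_l=a_{lj}-a_{ij}$. For fixed $r$ there are $O(n^{r-1})$ cells, and they can be listed in polynomial time [7]. Hence $O(n^{r-1})$ evaluations of the production cost suffice, whether or not it is separable. This is the parametric approach of [21].

The second algorithm needs separability. If $f_i(x)=\min\{px+U_i(p)\mid p\in S_i\}$ for finite sets $S_i$, then exchanging the two minimizations shows that the optimal value of (2.1) is

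$$\min_{\mathbf p\in S_1\times\cdots\times S_r}\Big\{\sum_{i\in M}U_i(p_i)+\sum_{j\in N}b_j\min_{i\in M}(a_{ij}+p_i)\Big\}. \tag{2.2}$$

When $|S_i|\le q$, this can be computed in time $q^rL^{O(1)}$.

### 2.2 Convex networks and curved costs

Our instances are easier to describe in another form. A *convex network* is a directed graph in which each arc $e$ carries a flow $\zeta_e\in[-u_e,u_e]$ at a convex piecewise linear cost $c_e(\zeta_e)$. Adjacent pieces may have the same slope. Each node is a *junction*, whose net outflow must vanish, or a factory, whose net outflow $\xi_i$ has a concave cost. The usual elimination of capacities gives the following.

**Lemma 2.1** *Up to an additive constant, minimizing the total cost of a convex network is an instance of (2.1). It has one depot for each junction, and one warehouse for each linear piece, adjacent to the two ends of its arc. If there is no junction and the pieces of each arc have equal length, then some optimal flow has every $\zeta_e$ at an endpoint of a piece.*

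*Proof:* For each piece of an arc $e=(v,v')$, create a warehouse whose demand is the length of the piece. Its unit cost is the slope of the piece from $v$, and zero from $v'$. If $v$ ships $u_e+\zeta_e$ in total to these warehouses, then $v'$ ships $u_e-\zeta_e$. By convexity, the least cost of doing so is $c_e(\zeta_e)-c_e(-u_e)$.

Every node $v$ thus ships its net outflow plus the constant $\sum_{e\ni v}u_e$. For a junction, we take this constant as its supply. For a factory, we shift the argument of the cost by it. Without depots, each vertex of the feasible set serves every warehouse from a single factory, which proves the last claim. ■

After this shift, a cost $-\xi_i^2$ becomes $-x_i^2$ plus an affine function, whose linear part can be moved into the $a_{ij}$. The next lemma replaces $-x^2$ by any curved function.

**Lemma 2.2** *Let $\varphi$ be curved and $\gamma\in(0,1]$ rational. Consider an instance of (2.1) with total demand $D\ge1$, in which each $f_i$ is $-x^2$ or zero. In polynomial time, we can construct rationals $\alpha$ and $\beta>0$, and an instance with $\varphi$ in place of $-x^2$, whose feasible solutions correspond to the old ones and have objective values $z'$ satisfying*

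$$|z'-\alpha-\beta z|\le\beta\gamma.$$

*The network only gains one pendant warehouse at each nonlinear factory.*

*Proof:* Fix a rational $x_0$ in the interval on which $\varphi$ is curved. Let $\delta=x_0/K$ for an integer $K\ge C_\varphi rD^3/\gamma$, where $C_\varphi$ is a large constant. Using finite differences of step $\delta^3$, compute multiples $\varphi_0,\varphi_1,\kappa$ of $\delta^3$ within $O(\delta^3)$ of $\varphi(x_0)$, $\varphi'(x_0)$ and $-\varphi''(x_0)/2$, respectively. Then $\kappa$ is bounded below by a positive constant, and

$$\varphi(x_0+\delta x)=\varphi_0+\varphi_1\delta x-\kappa\delta^2x^2+O(\delta^3D^3),\quad 0\le x\le D.$$

Multiply all supplies and demands by $\delta$, and all unit costs by $\kappa\delta$. At each of the $r'$ nonlinear factories, subtract $\varphi_1$ from the unit costs, and then attach a private warehouse with demand $x_0$ and cost zero. The new objective value is

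$$z'=r'\varphi_0+\kappa\delta^2z+O(r\delta^3D^3).$$

The claim follows with $\alpha=r'\varphi_0$ and $\beta=\kappa\delta^2$. ■

## 3 Networks with a single concave arc

As in [15, 18], we want a convex polygon with exponentially many vertices close to a parabola, which touches the parabola only if a combinatorial problem has a solution. Here the polygon must be the cost curve of a network. We obtain it from nested bridges of the kind introduced by Zadeh [23].

The use of two such networks with opposite perturbations is due to Disser and Skutella [5]. They encode the partition problem in the path costs of two parallel copies, in order to study the behavior of the simplex and successive shortest path algorithms. We perturb the breakpoints instead and connect the copies in series, so that a solution shows up in the optimal value.

### 3.1 Replicating a convex cost with one bridge

Let $q$ be even, $S>0$ and $w_1<\dots<w_q$. Define the convex functions

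$$A(t)=S\Big(\sum_{v\text{ odd}}|t-w_v|-\frac t2\Big),\qquad B(t)=S\Big(\sum_{v\text{ even}}|t-w_v|+\frac t2\Big).$$

**Lemma 3.1** *Let $T$ be an even function with Lipschitz constant $S$, such that $T(x)=S|x|$ for $|x|\ge\lambda$. If $w_{v+1}-w_v\ge2\lambda$ for every $v<q$, then*

$$\min_{y\in\mathbb R}\{T(y)+A(x+y)+B(x-y)\}=\sum_{v=1}^qT(x-w_v). \tag{3.1}$$

*The minimum is attained at $y^*=(-1)^u(x-w_u)$, where $w_u$ is a point nearest to $x$.*

*Proof:* Put $d_v(y)=x-(-1)^vy-w_v$. The function to be minimized is

$$T(y)-Sy+S\sum_v|d_v(y)|.$$

Let $\sigma_v=1$ for $v<u$ and $\sigma_v=-1$ for $v>u$. Since $q$ is even, $\sum_{v\ne u}\sigma_v(-1)^v=-1$. Also, $\sigma_v(x-w_v)=|x-w_v|\ge\lambda$ for $v\ne u$. Therefore,

$$S\sum_{v\ne u}|d_v(y)|\ \ge\ S\sum_{v\ne u}\sigma_vd_v(y)\ =\ Sy+\sum_{v\ne u}T(x-w_v). \tag{3.2}$$

Since $|d_u(y)|=|y-y^*|$, we also have

$$T(y)+S|d_u(y)|\ge T(y^*)=T(x-w_u). \tag{3.3}$$

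These prove that the left side of (3.1) is at least the right side.

At $y=y^*$, inequality (3.3) is tight. Moreover, $x-(-1)^vy^*$ equals $w_u$ or $2x-w_u$. Both numbers lie in $[w_{u-1},w_{u+1}]$, where $w_0=-\infty$ and $w_{q+1}=+\infty$. Hence $\sigma_vd_v(y^*)\ge0$, and (3.2) is tight as well. ■

The left side of (3.1) is realized by a network. Suppose that sending $y$ units from $s$ to $t$ in a given network costs $T(y)$. Add nodes $s'$, $t'$ and four arcs:

$$(s',s),\ (t,t')\ \text{ with cost } A(2\zeta)/2;\qquad (s',t),\ (s,t')\ \text{ with cost } B(2\zeta)/2.$$

If $x$ units go from $s'$ to $t'$ and $y$ units pass through the old network, then the flows on the first two arcs sum to $x+y$, and those on the other two sum to $x-y$. By convexity, the four arcs cost at least $A(x+y)+B(x-y)$. The feasible flows $(x+y)/2$ and $(x-y)/2$ attain this bound. Thus the new network has cost $\sum_vT(x-w_v)$. We call this operation *adding a bridge*.

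### 3.2 Hardness with one nonlinear variable

We reduce from the problem ZERO SUM: given $k\ge2$ lists of integers, can one entry be chosen from each so that the sum is zero? It contains the partition problem and so is NP-hard. It is W[1]-hard in $k$ [1, 6], and has no $\Gamma(k)L^{o(k)}$-time algorithm under ETH [19].

We first make the lists symmetric. Pad them to equal length by repeating entries, and let $P$ exceed the sum of the absolute values of all entries. Add $P$ to the entries of the first $k-1$ lists, subtract $(k-1)P$ from those of the last, and append to each list its negatives in reverse order. In a zero sum the multiples of $P$ must cancel, so the chosen entries are all original or all negated. The answer is therefore unchanged. The lists now have an even length $q$, and their entries satisfy $c_{i,q+1-v}=-c_{iv}$.

Let $\epsilon=1/(4\sum_i\max_v|c_{iv}|)$, and for either sign define

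$$w^\pm_{iv}=q^{i-1}(2v-q-1)\pm\epsilon c_{iv},\qquad T_0^\pm(x)=|x|,\qquad T_i^\pm(x)=\sum_{v=1}^qT_{i-1}^\pm(x-w_{iv}^\pm).$$

**Theorem 3.2** *Let $\varphi$ be curved. Problem (2.1) with two factories, $f_1=\varphi$ and $f_2=0$, is NP-hard. It is W[1]-hard in the number $h$ of depots, and under ETH it cannot be solved in time $\Gamma(h)L^{o(h)}$. All three statements hold even if its bipartite network is planar and has treewidth at most three.*

*Proof:* The function $T_{i-1}^\pm$ is a sum of $q^{i-1}$ terms $|x-w|$. The points $w$ are symmetric about zero and satisfy $|w|\le q^{i-1}-3/4$. Consecutive numbers $w_{iv}^\pm$ differ by at least $2q^{i-1}-1/2$. Hence Lemma 3.1 applies with $S=q^{i-1}$ and $\lambda=q^{i-1}-3/4$. Starting from one arc of cost $|\zeta|$ and adding $k$ bridges, we obtain a network with cost $T_k^\pm$.

Let $Q=q^k$. The numbers $w_{iv}^\pm$ of each bridge are symmetric and lie in $[-Q,Q]$. Hence $|x|\le Q$ implies $|y^*|\le Q$, and restricting every arc to $[-Q,Q]$ does not change the cost for $|x|\le Q$.

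Connect in series an arc of zero cost with bounds $[-Q,Q]$, the network for $T_k^+$, and the network for $T_k^-$. Let the first node be factory 1 with cost $-\xi_1^2$, and the last node be factory 2 with cost zero. The other $4k+2$ nodes are junctions. This convex network has $O(kq)$ pieces, its data have polynomial length, and its optimal value is

$$z^*=\min\{T_k^+(x)+T_k^-(x)-x^2\mid -Q\le x\le Q\}.$$

The sums $m=\sum_iq^{i-1}(2v_i-q-1)$ run exactly once through the odd integers in $(-Q,Q)$. Write $c(m)=\sum_ic_{iv_i}$ for the corresponding selection. From $|a-b|+|a+b|=2\max\{|a|,|b|\}$ we obtain

$$T_k^+(x)+T_k^-(x)=2\sum_m\max\{|x-m|,\ \epsilon|c(m)|\}. \tag{3.4}$$

On $[-Q,Q]$, the function $2\sum_m|x-m|$ is the linear interpolation of $x^2+Q^2-1$ at the odd integers. Indeed, both slopes jump by $4$ at each $m$, and both functions equal $2Qx$ on $[Q-1,Q]$.

Let $m$ be an odd integer in $(-Q,Q)$ nearest to $x$, and let $d=|x-m|\le1$. Since $\epsilon|c(\cdot)|\le1/4$, equation (3.4) gives

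$$T_k^+(x)+T_k^-(x)-x^2-(Q^2-1)=d(2-d)+2\max\{0,\ \epsilon|c(m)|-d\}.$$

The right side is at least $\epsilon|c(m)|$, and vanishes if $d=c(m)=0$. Thus $z^*=Q^2-1$ if a zero sum exists, and $z^*\ge Q^2-1+\epsilon$ otherwise. Lemmas 2.1 and 2.2, with $\gamma=\epsilon/4$, complete a polynomial-time reduction with $h=4k+2$.

It remains to examine the graph. Give the two initial nodes level $0$, and the nodes of the $i$th bridge level $i$. Place the nodes of level $i$ at $\pm(i+1)$ on the horizontal axis for even $i$, and on the vertical axis for odd $i$. The bridges become nested quadrilaterals, so the graph is planar. The sets formed by two consecutive levels give a tree decomposition of width three. Series connection, replacement of arcs by parallel paths of length two, and addition of pendant nodes preserve both properties. ■

**Corollary 3.3** *The linear multiplicative program (1.1) is NP-hard even under the network constraints of (2.1).*

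*Proof:* Use the above reduction with $\varphi(x)=-1/x$ and $x_0=1$. Let $\theta=\alpha+\beta(z_0+\epsilon/2)$, where $z_0$ is the optimal value that the quadratic instance of (2.1) has when a zero sum exists. Then a zero sum exists if and only if $\mathbf a^{\mathsf T}\mathbf y-1/x_1\le\theta$ for some feasible solution, that is, if and only if

$$\min\ x_1(\mathbf a^{\mathsf T}\mathbf y-\theta)\le1.$$

On the feasible set, $\mathbf a^{\mathsf T}\mathbf y-\theta\ge1/x_1-\beta\epsilon$. For large $K$ in Lemma 2.2, we have $1\le x_1\le2$ and $\beta\epsilon<1/2$, so both factors are positive. ■

The NP-hardness in Theorem 3.2 is of the weak kind, and this cannot be improved unless P = NP. For integer supplies and demands, some optimal $x_1$ is an integer, and we can solve a Hitchcock problem for each of its values.

## 4 Separable costs without depots

From now on $h=0$, so that the problem is polynomially solvable for fixed $r\ge2$. Consider a convex network on the factories with an arc $(i,l)$ for each $i<l$. Each arc has $2q$ pieces, so there are $r(r-1)q$ warehouses. Number the endpoints of the pieces by $m_{il}\in\{-q,\dots,q\}$, and put $m_{li}=-m_{il}$. We call $\mathbf m$ a *tension* if $m_{il}=p_i-p_l$ for some vector $\mathbf p$.

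For pieces of unit length, the net outflows are $\xi_i=\sum_{l\ne i}m_{il}$, and

$$\Psi(\mathbf m):=r\sum_{i<l}m_{il}^2-\sum_i\xi_i^2=\sum_{i<l<v}(m_{il}+m_{lv}+m_{vi})^2. \tag{4.1}$$

To see this, note that $m_{il}^2$ occurs twice in $\sum_i\xi_i^2$ and $r-2$ times on the right, while the mixed products occur in these two sums with opposite signs. Hence $\Psi$ vanishes on tensions and is at least one at every other integer point.

### 4.1 Identical production costs

Since all integer tensions tie in (4.1), small changes of the arc costs can impose arbitrary conditions on the differences $p_i-p_l$. We combine this with the familiar encoding of edges by a Sidon set.

**Theorem 4.1** *Let $\varphi$ be curved. Problem (2.1) with $h=0$ and $f_1=\dots=f_r=\varphi$ is W[1]-hard in $r$, and under ETH it cannot be solved in time $\Gamma(r)L^{o(r)}$. This holds even if all demands are equal, each warehouse is adjacent to at most two factories, and all numerators and denominators in the data are polynomially bounded in $n$.*

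*Proof:* Deciding whether a graph $(V,E)$ has a clique of size $k\le|V|$ is W[1]-hard [6], and has no $\Gamma(k)|V|^{o(k)}$-time algorithm under ETH [2]. Label the vertices with distinct integers $\sigma(v)\in[1,q]$, where $q=O(|V|^2)$, so that the differences $\sigma(v)-\sigma(v')$ for $v\ne v'$ are all distinct [8].

Let $r=k+1$. For $i<r$, put $g_{ir}(m)=0$ if $m$ is a label. For $i<l<r$, put $g_{il}(m)=0$ if $m=\sigma(v)-\sigma(v')$ for some adjacent $v,v'$. In all other cases let the value be one.

Give arc $(i,l)$ unit pieces and the cost $rm^2+g_{il}(m)$ at each integer $m$. This cost is convex, since its second differences are at least $2r-2$. Give each factory the cost $-\xi_i^2$. By Lemma 2.1, the optimal value is the minimum of the nonnegative integer

$$\Psi(\mathbf m)+\sum_{i<l}g_{il}(m_{il}).$$

It is zero exactly when there are vertices $v_1,\dots,v_k$ such that each $\sigma(v_i)-\sigma(v_l)$ is the difference across an edge. By the choice of labels, this means that they form a clique.

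Apply Lemma 2.2 with $\gamma=1/4$. The integer $K$ can be taken polynomially bounded, so we can split each private warehouse into $K$ warehouses of demand $\delta$. All demands are then equal to $\delta$. ■

For $\varphi(x)=\sqrt x$, take $x_0=1$ and let $K$ be a square. Multiplying the demands by $K$ and the unit costs by $1/\sqrt K$ then gives unit demands.

### 4.2 The exact number of evaluations

For unit demands, $r(n+1)$ evaluations reveal every relevant value of a separable cost. We now show that this advantage disappears when the demands differ slightly. The reason is that one production level can then identify the whole tension.

Let $1/\delta$ be a large integer. Give the pieces of arc $(i,r)$ the length $\ell_{ir}=1+\delta(2q+1)^{i-1}$, and those of the other arcs the length $\ell_{il}=1$. With $\ell_{li}=\ell_{il}$, the net outflows become $\xi_i(\mathbf m)=\sum_{l\ne i}\ell_{il}m_{il}$.

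For a tension we have $\boldsymbol\xi=\boldsymbol\Lambda\mathbf p$, where $\boldsymbol\Lambda$ is the Laplacian matrix with weights $\ell_{il}$. Let $\omega_{il}=-(\boldsymbol\Lambda^2)_{il}$. Since $\boldsymbol\Lambda^2$ is symmetric with zero row sums, $\|\boldsymbol\Lambda\mathbf p\|^2=\sum_{i<l}\omega_{il}(p_i-p_l)^2$. Therefore,

$$\Psi_\delta(\mathbf m)=\sum_{i<l}\omega_{il}m_{il}^2-\sum_i\xi_i(\mathbf m)^2$$

still vanishes on every tension.

At $\delta=0$ we have $\omega_{il}=r$ and $\Psi_0=\Psi$. Both $\omega_{il}$ and $\Psi_\delta(\mathbf m)$ are polynomials in $\delta$ of degree at most two, with coefficients bounded by $(rq)^{O(r)}$. We can thus choose $1/\delta=(rq)^{O(r)}$ so that, for all $i<l$ and all $\mathbf m$ in range,

$$\omega_{il}>0,\qquad|\Psi_\delta(\mathbf m)-\Psi(\mathbf m)|\le\tfrac12,\qquad\delta(2q+1)^{r-1}<1. \tag{4.2}$$

Give arc $(i,l)$ the cost $\omega_{il}m^2$ at its endpoint number $m$, and each factory $i<r$ the cost $-\xi_i^2$.

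**Lemma 4.2** *For every function $g:\{0,\dots,q\}^{r-1}\to[-1,0]$, there is a continuously differentiable concave cost of factory $r$ for which this network has optimal value $(\delta^2/8)\min g$. Its value and derivative at a point depend on at most one entry of $g$, determined by the point. If $g$ has exactly one negative entry, every optimal solution identifies that entry.*

*Proof:* At an integer point $\mathbf m$,

$$-\xi_r=\sum_{i<r}m_{ir}+\delta\sum_{i<r}(2q+1)^{i-1}m_{ir}.$$

This is a multiple of $\delta$. The first term is an integer, and by (4.2) the second is less than $1/2$ in absolute value. Hence $\xi_r$ determines the second term, and with it the digits $m_{ir}\in[-q,q]$.

For each $\mathbf v\in\{0,\dots,q\}^{r-1}$, the tension with $m_{ir}=v_i$ is feasible. Let $\xi(\mathbf v)$ be its value of $\xi_r$. With $\chi(t)=(\max\{0,1-4t^2\})^2$, define the cost of factory $r$ as

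$$-\xi^2+\frac{\delta^2}8\sum_{\mathbf v}g(\mathbf v)\,\chi\Big(\frac{\xi-\xi(\mathbf v)}\delta\Big). \tag{4.3}$$

The terms of the sum are continuously differentiable, and their supports have disjoint interiors. Since $\chi''\ge-16$ wherever it exists, (4.3) is concave.

By Lemma 2.1 it suffices to compare integer points. A point that is not a tension costs at least $1/2-\delta^2/8>0$. The tension belonging to $\mathbf v$ costs $\delta^2g(\mathbf v)/8$, and any other tension costs zero. This gives the optimal value.

Finally, by concavity, every optimal solution of (2.1) is a convex combination of optimal vertices. If only $g(\mathbf v)$ is negative, all of these vertices have $\xi_r=\xi(\mathbf v)$. ■

**Theorem 4.3** *Fix $r\ge2$. Let $h=0$, let the demands be arbitrary rationals, and let the costs $f_i$ be given by oracles for values and derivatives. The worst-case number of oracle calls needed to find an optimal solution of (2.1) with at most $n$ warehouses is $\Theta(n^{r-1})$. More precisely, for $n\ge r^2$, any randomized algorithm with success probability at least $1/2$ needs at least*

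$$\tfrac12\,(n/r^2)^{r-1}-1$$

*calls, even if all costs but one are known quadratic functions.*

*Proof:* The upper bound was shown in Section 2.1. For the lower bound, take $q=\lfloor n/(r(r-1))\rfloor$, so that $q+1\ge n/r^2$. Let $g$ equal $-1$ at one uniformly random point $\mathbf v$, and zero elsewhere.

Fix the random bits of an algorithm making at most $C$ calls. Until a call depends on $g(\mathbf v)$, the algorithm runs as it would for $g=0$. By Lemma 4.2, it can therefore succeed for at most $C+1$ choices of $\mathbf v$. Hence $(C+1)/(q+1)^{r-1}\ge1/2$. ■

In particular, the theorem covers rectangular and simplicial algorithms that use the costs only through values and gradients. The exponent also survives if the algorithm may inspect how the costs are computed.

**Corollary 4.4** *Assume SETH, and fix $r\ge3$ and $\epsilon>0$. The instances of Lemma 4.2 cannot be solved in time $n^{r-1-\epsilon}s^{O(1)}$, even if the algorithm is given formula (4.3) and a Boolean circuit of size $s$ for $g$.*

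*Proof:* Given a formula with $\nu$ variables, take $q+1=2^{\lceil\nu/(r-1)\rceil}$. Let $g$ be $-1$ at the points encoding satisfying assignments, and zero elsewhere. Then $n=O(2^{\nu/(r-1)})$, and the data have $O(\nu)$ bits each. Such an algorithm would decide satisfiability in time $2^{(1-\epsilon')\nu}$ times a polynomial, for some $\epsilon'>0$ depending only on $r$ and $\epsilon$. ■

### 4.3 Explicit piecewise linear costs

Let us turn to the enumeration (2.2). Already for $q=2$ it contains the hitting set problem, whose base $2$ is optimal under SETH [4]. That fact says nothing about algorithms allowed a factor $\Gamma(r)$, which is the relevant case for low rank.

To deal with these, we represent an arbitrary system of constraints on the prices by warehouses. The direct representation needs negative demands. We cancel them with a large population of warehouses whose total cost, as in the logit model of discrete choice [16], depends on the prices only through one sum. Write $[q]=\{1,\dots,q\}$.

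**Proposition 4.5** *Fix $t\ge2$, and let*

$$G(\mathbf p)=\sum_{\mathbf i\in[k]^t}g_{\mathbf i}(p_{i_1},\dots,p_{i_t}),\quad\mathbf p\in[q]^k,$$

*where each $g_{\mathbf i}$ takes values in $\{0,1\}$. In time polynomial in $k$ and $q$, we can construct a list of instances of (2.1), each with a threshold, such that $\min G=0$ if and only if some instance has optimal value at most its threshold. Each instance has no depot, and has $k+1$ factories whose costs have at most $q$ linear pieces.*

*Proof:* Let factory $k+1$ have cost zero. For $\mathbf i\in[k]^t$ and a nonnegative integer vector $\mathbf u=(u_1,\dots,u_t)$, let warehouse $(\mathbf i,\mathbf u)$ have unit cost zero from factory $k+1$ and $-u_s$ from factory $i_s$. If an index is repeated, take the least of its costs. With $\mathbf v=(p_{i_1},\dots,p_{i_t})$, this warehouse contributes to (2.2) its demand times

$$w_{\mathbf u}(\mathbf v)=\min\{0,\ v_1-u_1,\dots,v_t-u_t\}.$$

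For $\mathbf u,\mathbf v\in[q]^t$, the indicator of $\mathbf v\ge\mathbf u$ equals $1+w_{\mathbf u}(\mathbf v)-w_{\mathbf u-\mathbf e}(\mathbf v)$, where $\mathbf e$ is the all-ones vector. Each $g_{\mathbf i}$ is a linear combination of these indicators. The coefficients are its mixed backward differences, which are at most $2^t$ in absolute value. Hence

$$G(\mathbf p)=\text{const}+\sum_{\mathbf i}\sum_{\mathbf u\in\{0,\dots,q\}^t}c_{\mathbf i\mathbf u}\,w_{\mathbf u}(p_{i_1},\dots,p_{i_t}),\qquad|c_{\mathbf i\mathbf u}|\le2^{t+1}. \tag{4.4}$$

Put $c_{\mathbf i\mathbf u}=0$ for all other $\mathbf u$.

Let $\rho=1-1/(2q)$. Draw all $i_s$ and $u_s$ independently, with $i_s$ uniform in $[k]$ and $\Pr[u_s\ge d]=\rho^d$ for integers $d\ge0$. Let $\pi_{\mathbf i\mathbf u}$ be the resulting probabilities. For $d\ge1$,

$$\Pr[u_s-p_{i_s}\ge d]=\rho^d\psi,\quad\text{where }\ \psi=\psi(\mathbf p)=\frac1k\sum_{i=1}^k\rho^{p_i}\in[0,1].$$

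The expectation of $w_{\mathbf u}(p_{i_1},\dots,p_{i_t})$ is therefore

$$\Phi(\psi)=-\sum_{d\ge1}\big(1-(1-\rho^d\psi)^t\big)=\sum_{s=1}^t\binom ts\frac{(-\rho\psi)^s}{1-\rho^s}.$$

The first expression shows that $0\le\Phi''\le2t^2q$ on $[0,1]$.

Let $\mu=2^{t+1}(4kq)^t$, and give warehouse $(\mathbf i,\mathbf u)$ the demand $\mu\pi_{\mathbf i\mathbf u}+c_{\mathbf i\mathbf u}$. Since $\rho^q\ge1/2$, we have $\pi_{\mathbf i\mathbf u}\ge(4kq)^{-t}$ for $\mathbf u\in\{0,\dots,q\}^t$. All demands are thus nonnegative.

Delete the warehouses with $\max_su_s\ge R$, where $R>q$. Since $-\max_su_s\le w_{\mathbf u}\le0$, this raises the objective of (2.2) by an amount $\eta(\mathbf p)$ between $0$ and $\mu t\rho^R(R+2q)$. We choose $R=O(q\log(2kq))$ so that $\eta\le1/4$. Polynomially many warehouses remain.

Let $K=4\mu t^2q$. For each $\theta\in\{0,1/K,\dots,1\}$, form one instance by giving factories $1,\dots,k$ the cost

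$$f(x)=\min\{px-\mu\Phi'(\theta)\rho^p/k\mid p\in[q]\}.$$

By (4.4), the objective of (2.2) is

$$z_\theta+G(\mathbf p)+\eta(\mathbf p)+\mu\big(\Phi(\psi)-\Phi(\theta)-\Phi'(\theta)(\psi-\theta)\big)$$

for an explicit constant $z_\theta$. The last term is nonnegative by convexity, and is at most $1/4$ when $|\psi-\theta|\le1/K$. Hence some instance has optimal value at most $z_\theta+1/2$ if $\min G=0$. Otherwise every instance has optimal value at least $z_\theta+1$. ■

**Theorem 4.6** *Assume SETH. There are no constants $\epsilon>0$ and $C$ such that (2.1), with $h=0$ and explicit costs of at most $q$ linear pieces each, can be solved in time $\Gamma(r)\,q^{(1-\epsilon)r}L^C$.*

*Proof:* Take a $t$-SAT formula with $\nu$ variables, split the variables into $k$ groups of nearly equal size, and let $q=2^{\lceil\nu/k\rceil}$. Each clause involves at most $t$ groups, so satisfiability has the form $\min G=0$. By Proposition 4.5, the supposed algorithm decides it, for fixed $k$ and $t$, in time

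$$O\big(q^{(1-\epsilon)(k+1)+C'}\big),$$

where $C'$ depends only on $t$ and $C$. For a sufficiently large constant $k$, this is $O(2^{(1-\epsilon/2)\nu})$. Since $t$ is arbitrary, SETH fails. ■

## 5 A faster algorithm for small integer data

Theorem 4.3 uses demands of high precision, and Theorem 4.6 uses far more warehouses than pieces. When neither feature is present, both enumerations can be beaten. Suppose that $h=0$, that all demands are one, and that the finite $a_{ij}$ and the values $f_i(0),\dots,f_i(n)$ are integers of absolute value at most $W$. Some optimal solution is integral, so we may replace $f_i$ by its linear interpolation and use (2.2) with $|S_i|\le n$.

We use the algorithm of Williams [22], with matrix multiplication exponent below $2.4$ [3]. It minimizes a sum of integer-valued functions, each involving at most two of $s$ variables with at most $B$ values each. Its running time is $B^{2.4\lceil s/3\rceil}$ times a polynomial in the input length and the largest absolute value.

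A term of (2.2) may involve all $r$ prices. We therefore cut the price space into cells on which the terms simplify, in the spirit of Overmars and Yap [17].

Split each $S_i$ into at most $R$ blocks of at most $B$ consecutive slopes. A *cell* is a choice of one block for each factory. Let $I_i$ be the interval spanned by the chosen block. A triple $\{i,l,v\}$ of factories is *critical* in the cell if some warehouse $j$, adjacent to all three, satisfies

$$(a_{ij}+I_i)\cap(a_{lj}+I_l)\cap(a_{vj}+I_v)\ne\emptyset. \tag{5.1}$$

```
algorithm PRICE_CELLS
begin
    R := ⌈n^(8/13)⌉;  B := ⌈n^(5/13)⌉;  z* := +∞;
    split each S_i into blocks;
    for each cell do begin
        greedily choose a maximal family of disjoint critical triples;
        for each choice, in the cell, of the prices in those triples do begin
            minimize (2.2) over the other prices in the cell, using [22];
            if the value is below z* then update z* and the prices p*
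        end
    end;
    assign each warehouse j to a factory minimizing a_ij + p*_i
end;
```

**Theorem 5.1** *Let $h=0$, let all demands be one, and let the data be integers bounded by $W$ as above. Then PRICE_CELLS solves (2.1) in time $\Gamma(r)\,n^{12r/13}(nW)^{O(1)}$, where the constant in the last exponent is absolute.*

*Proof:* Fix a cell, and call a factory *free* if it belongs to no chosen triple. For a warehouse $j$, consider the intervals $a_{ij}+I_i$ of its free neighbors, if any, and let $\theta$ be their least right endpoint. An interval not containing $\theta$ lies to its right, and its factory can be dropped from the minimum in (2.2). By maximality of the family, at most two of the intervals contain $\theta$. Thus every term depends on at most two free prices, and the algorithm of [22] applies. Since all price vectors are covered, the output is optimal.

Fix a triple of factories and a warehouse. If (5.1) holds, the largest of the three left endpoints is a common point. This point determines all three blocks, because the intervals of one factory are disjoint. Hence at most $3R$ triples of blocks satisfy (5.1), and at most $3nR$ make the triple critical.

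It follows that at most $r^{3d}(3nR)^dR^{r-3d}$ cells have a chosen family of size $d$. Each of them takes time $B^{3d}B^{0.8(r-3d)}$, up to a factor $\Gamma(r)(nW)^{O(1)}$. The sum over $d$ is

$$R^rB^{0.8r}\sum_{d\le r/3}\Big(\frac{3r^3nB^{0.6}}{R^2}\Big)^d.$$

Here $nB^{0.6}/R^2\le2$ and $R^rB^{0.8r}\le4^rn^{12r/13}$, which proves the bound. ■

Separability is essential to this result. Take the network of (4.1), with unit demands and arc costs $rm^2$. For $g:\mathbb Z^r\to\{-1,0\}$, consider the inseparable concave cost

$$f(\boldsymbol\xi)=\min\{\|\mathbf v\|^2-2\mathbf v^{\mathsf T}\boldsymbol\xi+g(\mathbf v)\mid\mathbf v\in\mathbb Z^r\}.$$

It equals $-\|\boldsymbol\xi\|^2+g(\boldsymbol\xi)$ at integer points. For fixed $r$, its value at any point depends on a bounded number of entries of $g$. Distinct tensions give distinct vectors $\boldsymbol\xi$, so the argument of Theorem 4.3 forces $\Omega(n^{r-1})$ evaluations.

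For separable costs with unit demands and polynomially bounded integer data, the quadratic instances in the proof of Theorem 4.1 show that the exponent of $n$ must grow linearly in $r$ under ETH. Theorem 5.1 bounds its slope by $12/13$. We have not determined the exact slope in this case.

## References

[1] Abboud, A., K. Lewi and R. Williams, "Losing weight by gaining edges", *Proceedings of the European Symposium on Algorithms* (2014), 1–12.

[2] Chen, J., X. Huang, I.A. Kanj and G. Xia, "Strong computational lower bounds via parameterized complexity", *Journal of Computer and System Sciences* **72** (2006), 1346–1367.

[3] Coppersmith, D. and S. Winograd, "Matrix multiplication via arithmetic progressions", *Journal of Symbolic Computation* **9** (1990), 251–280.

[4] Cygan, M., H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström, "On problems as hard as CNF-SAT", *ACM Transactions on Algorithms* **12** (2016), Article 41.

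[5] Disser, Y. and M. Skutella, "The simplex algorithm is NP-mighty", *ACM Transactions on Algorithms* **15** (2019), Article 5.

[6] Downey, R.G. and M.R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]", *Theoretical Computer Science* **141** (1995), 109–131.

[7] Edelsbrunner, H., J. O'Rourke and R. Seidel, "Constructing arrangements of lines and hyperplanes with applications", *SIAM Journal on Computing* **15** (1986), 341–363.

[8] Erdős, P. and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems", *Journal of the London Mathematical Society* **16** (1941), 212–215.

[9] Falk, J.E. and R.M. Soland, "An algorithm for separable nonconvex programming problems", *Management Science* **15** (1969), 550–569.

[10] Guisewite, G.M. and P.M. Pardalos, "A polynomial time solvable concave network flow problem", *Networks* **23** (1993), 143–147.

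[11] Impagliazzo, R. and R. Paturi, "On the complexity of $k$-SAT", *Journal of Computer and System Sciences* **62** (2001), 367–375.

[12] Klinz, B. and H. Tuy, "Minimum concave-cost network flow problems with a single nonlinear arc cost", in D.-Z. Du and P.M. Pardalos (eds.), *Network Optimization Problems*, World Scientific (Singapore, 1993).

[13] Kuno, T. and H. Nagai, "A simplicial branch-and-bound algorithm conscious of special structures in concave minimization problems", manuscript, University of Tsukuba (July 2005).

[14] Kuno, T. and T. Utsunomiya, "A Lagrangian based branch-and-bound algorithm for production-transportation problems", *Journal of Global Optimization* **18** (2000), 59–73.

[15] Matsui, T., "NP-hardness of linear multiplicative programming and related problems", *Journal of Global Optimization* **9** (1996), 113–119.

[16] McFadden, D., "Conditional logit analysis of qualitative choice behavior", in P. Zarembka (ed.), *Frontiers in Econometrics*, Academic Press (N.Y., 1974), 105–142.

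[17] Overmars, M.H. and C.-K. Yap, "New upper bounds in Klee's measure problem", *SIAM Journal on Computing* **20** (1991), 1034–1045.

[18] Pardalos, P.M. and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard", *Journal of Global Optimization* **1** (1991), 15–22.

[19] Pătraşcu, M. and R. Williams, "On the possibility of faster SAT algorithms", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2010), 1065–1075.

[20] Tuy, H., S. Ghannadan, A. Migdalas and P. Värbrand, "The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs", *Journal of Global Optimization* **6** (1995), 135–151.

[21] Tuy, H., S. Ghannadan, A. Migdalas and P. Värbrand, "A strongly polynomial algorithm for a concave production-transportation problem with a fixed number of nonlinear variables", *Mathematical Programming* **72** (1996), 229–258.

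[22] Williams, R., "A new algorithm for optimal 2-constraint satisfaction and its implications", *Theoretical Computer Science* **348** (2005), 357–365.

[23] Zadeh, N., "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* **5** (1973), 255–266.
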